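# Fixed-Time Feedback Optimization of Underactuated Plants: An Obstruction by Invariant Zeros and a Periodic Remedy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether fixed-time gradient feedback still converges in fixed time when the plant has an unactuated state, as a double integrator does. We consider quadratic state costs and single-input controllable linear plants of order at least two. The plant is prestabilized by a fixed-time law that is homogeneous in the bi-limit, and smooth and nondegenerate along one ray. We prove that the loop can be tuned to be fixed-time stable, with a settling time that vanishes with the initial error, if and only if the plant with the measured gradient as output has no invariant zeros. This condition fails for almost every cost, although the reduced and boundary-layer systems are always fixed-time stable. Every real zero is an exponential mode of the nonlinear loop, for all exponents and every time-scale separation. If the zero polynomial has a negative leading coefficient, the loop is unstable and has finite escape times. We then remove the obstruction with a continuous, memoryless, time-periodic gain. It yields fixed-time input-to-state stability for smooth, strongly convex, time-varying costs on nonlinear plants that admit a fixed-time Lyapunov function and power-type bounds. This class contains every controllable linear plant after a suitable prestabilization.

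## I. Introduction

Feedback optimization steers a stable plant to the minimizer of a steady-state cost by feeding measured states into an optimization algorithm [1], [2]. Tang, Krstić and Poveda [3] obtained a fixed-time (FxT) version of this scheme. Building on the gradient flows of [4], they studied the loop

$$\dot z=g(\hat x,z),\qquad \dot{\hat x}=-\varepsilon\mathcal F_{\xi_1,\xi_2}(P),\qquad \mathcal F_{\xi_1,\xi_2}(P)=\frac{P}{|P|^{\xi_1}}+\frac{P}{|P|^{\xi_2}},\tag{1}$$

with $\xi_1\in(0,1)$ and $\xi_2<0$. Here $z=h(\hat x)$ is the steady state, and $P=\nabla_{\hat x}\phi+\mathbf J_h^\top\nabla_z\phi$ is the gradient of the cost $\phi$ evaluated at the measured state. Using a composite Lyapunov function, they proved fixed-time input-to-state stability (FxT ISS) for small $\varepsilon$ and suitable exponents.

Small-gain theorems have since removed the time-scale separation under conditions on the cost [5], [6], and discrete-time counterparts appear in [7]. Homogeneous systems with parasitic dynamics are studied in [8]. Finite-time inertial optimization, in which the acceleration is designed directly, is studied in [9].

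The feedback optimization results of [3] and [5] require a plant Lyapunov function comparable to the squared Euclidean error. As Remark 1 shows, no such function exists for a double integrator, however it is prestabilized. Mechanical plants are therefore not covered, including those stabilized by the homogeneous designs of [10]. It is natural to ask whether this is a limitation of the analysis or of the controller.

In this paper we show that it is a limitation of the controller, and we repair it.

1. For quadratic state costs and single-input linear plants with a nondegenerate bi-limit homogeneous prestabilizer, the loop (1) can be made FxT stable exactly when there are no invariant zeros (Theorem 1). As in [3], FxT stability includes the requirement that the settling time vanish with the initial error.
2. If the zero polynomial has a negative leading coefficient, then every monotone time-invariant gain that solves the static problem in fixed time causes instability and finite escape (Theorem 2). This needs no nondegeneracy, and no input penalty prevents it.
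3. A periodic gain achieves FxT ISS for smooth strongly convex costs and nonlinear multi-input plants with power-type bounds, whatever their zeros (Theorem 3).

Several classical ideas lie behind these results. High gain drives closed-loop poles to zeros [11], fast stabilization causes peaking [12], and the sign of the first Markov parameter matters in relay feedback [13]. In (1) the gain is infinite at the optimum for every $\varepsilon$, so slowing the controller cannot suppress these effects.

Waiting for the plant to settle between updates is standard in sampled-data optimization [14], [15]. Summable sampling intervals are used in [16], and small-time stabilization by periodic feedback is due to Coron [17]. Our construction combines these three ideas in a continuous gradient law with no stored samples.

Section II collects preliminaries. Section III proves the obstruction and gives an example, and Section IV presents the periodic controller. Section V concludes, and the Appendix proves the main lemma.

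## II. Preliminaries

### A. Notation

We write $\lceil s\rfloor^a=|s|^a\operatorname{sgn}s$, $\partial=d/dt$ and $\partial_j=\partial/\partial y_j$. Coordinates of $\mathbb R^m$ are indexed by $0,\dots,m-1$, and $e_0$ is the first basis vector. The relation $a\asymp b$ means that $a/b$ lies between two positive constants. Class $\mathcal K$ consists of the continuous strictly increasing functions on $[0,\infty)$ that vanish at zero. Our vector fields are continuous but not Lipschitz, and stability properties refer to all solutions.

### B. Auxiliary Results

**Lemma 1.** Let $I$ be a closed interval, and let $\mu:I\to\mathbb C$ be continuous with $|\operatorname{Re}\mu|\ge M>0$. For bounded continuous $f$, the equation $\dot v=\mu v+f$ has a solution, linear in $f$, with $\sup|v|\le\sup|f|/M$.

*Proof.* Apply variation of constants from the left end of $I$ if $\operatorname{Re}\mu<0$, and from the right end otherwise. The integral also converges when that end is infinite. ∎

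We also use two classical facts.

- *Landau–Kolmogorov inequality* [18]. If $w$ is bounded on a half-line and $w^{(m-1)}$ is Lipschitz, then $|w^{(j)}|_\infty\le C_m|w|_\infty^{1-j/m}|w^{(m)}|_\infty^{j/m}$ for $0\le j<m$.
- *Index theorem* [19]. An asymptotically stable equilibrium of a continuous vector field on $\mathbb R^m$ has index $(-1)^m$.

### C. Fixed-Time Input-to-State Stability

We use the notion of [20] and [3], required uniformly in the initial time.

**Definition 1.** A system with state $\zeta$ and bounded input $u$ is *FxT ISS* if all solutions exist for $t\ge t_0$ and satisfy
$$|\zeta(t)|\le\beta(|\zeta(t_0)|,t-t_0)+\Gamma(|u|_\infty).$$
Here $\Gamma$ and $\beta(\cdot,0)$ belong to $\mathcal K$, and $\beta$ is continuous and nonincreasing in its second argument. Moreover, $\beta(r,t)=0$ for $t\ge T(r)$, where $T$ is continuous and bounded and $T(0)=0$. A system without input that has this property is *FxT stable*.

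## III. Main Results

A single-input controllable linear plant becomes a chain of integrators after a linear change of coordinates and a linear feedback. Its steady states are $h(\hat x)=\hat xe_0$. We prestabilize it by a continuous law $k$:

$$\dot z=f(z-\hat xe_0),\qquad f(y)=(y_1,\dots,y_{m-1},k(y)),\qquad m\ge2.\tag{2}$$

The cost is $\phi(z)=\frac12z^\top Qz+b^\top z$ with $Q\succ0$. Let $x^\star$ minimize $\phi\circ h$, and put $x=\hat x-x^\star$ and $w=z_0-x^\star$. Then $P=Z(\partial)w$, where

$$Z(\lambda)=\sum_{j=0}^{l}Z_j\lambda^j,\qquad Z_j=Q_{0j},\qquad Z_0>0,\qquad l=\deg Z\le m-1.$$

The roots of $Z$ are the invariant zeros of the linear plant with output $P$. With $F=\varepsilon\mathcal F_{\xi_1,\xi_2}$, the loop (1) reads

$$w^{(m)}=k(w-x,\dot w,\dots,w^{(m-1)}),\qquad \dot x=-F(P).\tag{3}$$

**Remark 1.** Assumption 4 of [3] and Assumption 2 of [5] each imply the following for constant $\hat x$. The error $y=z-h(\hat x)$ satisfies $|y(t)|\le C|y(0)|$ and vanishes after a time $T(|y(0)|)$, where $T(s)\to0$ as $s\to0$. For (2) with $y(0)=se_0$, this would give $s=|\int_0^{T(s)}y_1\,dt|\le CsT(s)$, which is false for small $s$. Hence no plant of the form (2) satisfies either assumption.

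### A. Assumptions

Fix $d\in(0,1/m)$ and $\bar d>0$. For $0\le j\le m$ set $r_j=1-jd$ and $\bar r_j=1+j\bar d$. Define
$$k_\varrho(y)=\varrho^{-r_m}k(\varrho^{r_0}y_0,\dots,\varrho^{r_{m-1}}y_{m-1}),$$
and define $\bar k_\varrho$ in the same way with the weights $\bar r_j$.

**Assumption 1.** The limits $k_0=\lim_{\varrho\to0}k_\varrho$ and $k_\infty=\lim_{\varrho\to\infty}\bar k_\varrho$ exist locally uniformly. Each of $k$, $k_0$ and $k_\infty$ makes the origin of the integrator chain globally asymptotically stable.

Such laws are constructed for every $m$ in [10, Sec. 4]. We apply Theorem 2.20 and Corollary 2.15 of [10], taking both Lyapunov degrees equal to a large number $n_0$. They give a positive definite proper function $W$ such that $W^{n_0}$ is $\mathcal C^1$ and, for $y\ne0$,

$$\nabla W^\top f\le-c\,(W^{1-d}+W^{1+\bar d}),\qquad|\partial_0W|\le C,\qquad|y_j|\le C(W^{r_j}+W^{\bar r_j}).\tag{4}$$

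Thus the boundary-layer system $\dot y=f(y)$ is FxT stable, and so is the reduced system $\dot x=-F(Z_0x)$. Neither system depends on $Z_1,\dots,Z_l$.

**Assumption 2.** There is a point $y^\circ=(e^\circ,1,0,\dots,0)$ near which $k_\varrho$ is smooth for small $\varrho$ and converges to $k_0$ with all derivatives. At this point $k_0=0$, $\partial_0k_0\ne0$ and $\partial_{m-1}k_0\ne0$.

**Remark 2.** The index of $(y_1,\dots,y_{m-1},k_0(y))$ equals $(-1)^{m-1}$ times the index of $y_0\mapsto k_0(y_0e_0)$, and likewise for $k_\infty$. The index theorem therefore gives

$$k_0(-e_0)>0>k_0(e_0),\qquad k_\infty(-e_0)>0.\tag{5}$$

By homogeneity, $k_0$ always has a zero of the form $(e^\circ,1,0,\dots,0)$. Assumption 2 asks for regularity along the dilation ray through one such zero. It can be enforced by an arbitrarily small homogeneous modification of $k$ near that ray and near the origin. The strict Lyapunov function shows that such a modification preserves Assumption 1.

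### B. Analysis

The following lemma, proved in the Appendix, shows that monotone motions of the zero dynamics are followed by exact solutions of the nonlinear loop.

**Lemma 2.** Let Assumptions 1 and 2 hold with $l\ge1$. Fix any $\varepsilon>0$, $\xi_1\in(0,1)$ and $\xi_2<0$. Let $\lambda\ne0$ be real, and let $I\ni0$ be a nondegenerate closed interval on which $\lambda t\le0$. Suppose that $\psi$ is a real solution of $Z(\partial)\psi=0$ satisfying, on $I$,
$$|\psi^{(j)}|\le C_je^{\lambda t}\quad(j\ge0),\qquad\dot\psi\ge ce^{\lambda t},\quad c>0.$$
Then there is $\gamma>0$ such that, for all small $s>0$, system (3) has a solution on $I$ with
$$|x-s\psi|+\sum_{j<m}|w^{(j)}-s\psi^{(j)}|=O\big((se^{\lambda t})^{1+\gamma}\big).$$

**Theorem 1.** Let Assumptions 1 and 2 hold. There exist $\varepsilon,\xi_1,\xi_2$ for which (3) is FxT stable if and only if $Z$ has no roots, that is, $Q_{0j}=0$ for all $j\ge1$. More precisely:

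(a) If $Z$ has no roots, then (3) is FxT stable for $\xi_1\in(0,d]$, $\xi_2\in[-\bar d,0)$ and all small $\varepsilon>0$.

For every $\varepsilon>0$, $\xi_1\in(0,1)$ and $\xi_2<0$, the following hold.

(b) If $Z$ has a root $\lambda<0$, then some solution satisfies $x(t)\sim Ce^{\lambda t}$ as $t\to\infty$, with $C\ne0$.

(c) If $Z$ has a root $\lambda>0$, then some solution satisfies $x(t)\sim Ce^{\lambda t}$ as $t\to-\infty$, with $C\ne0$. In particular, the optimum is unstable.

(d) If $Z$ has a nonreal root $\lambda$ and $0<T_1<\pi/|\operatorname{Im}\lambda|$, then there are solutions that start arbitrarily close to the optimum and do not reach it during $[0,T_1]$.

*Proof.* (a) Here $P=Z_0(x+y_0)$ and $\dot y=f(y)-e_0\dot x$. Put $G(s)=s^{n_0-\xi_1}+s^{n_0-\xi_2}$.

If $|y_0|\le|x|/2$, then $P$ has the sign of $x$ and $|P|\ge Z_0|x|/2$. Otherwise, $|x|$ and $|P|$ are $O(W)$ by (4). In both cases,
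$$\tfrac{d}{dt}|x|^{n_0}\le-c\varepsilon G(|x|)+C\varepsilon G(W).$$
The choice of exponents gives $G(W)\le2(W^{n_0-d}+W^{n_0+\bar d})$. Bounding the mixed term by its value at $\max\{|x|,W\}$, we obtain from (4)
$$\tfrac d{dt}W^{n_0}\le-cG(W)+C\varepsilon\big(G(|x|)+G(W)\big).$$
We may take the same $c$ and $C$ in both estimates. For small $\varepsilon$, the composite function $\Psi=|x|^{n_0}+\frac{c}{2C}W^{n_0}$ then satisfies
$$\dot\Psi\le-c'\varepsilon\big(\Psi^{1-\xi_1/n_0}+\Psi^{1-\xi_2/n_0}\big).$$
FxT stability follows by comparison.

(b), (c) Apply Lemma 2 with $\psi=e^{\lambda t}/\lambda$ on the half-line $\{\lambda t\le0\}$.

(d) Write the root as $\alpha+i\vartheta$. There is a real solution of $Z(\partial)\psi=0$ with $\dot\psi=e^{\alpha t}\cos(\vartheta(t-T_1/2))$, which is positive on $I=[0,T_1]$. Apply Lemma 2 on $I$ with the exponent $-1$. The resulting solutions have size $O(s)$ and satisfy $\dot w>0$ on $I$.

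Since $Z(0)\ne0$, cases (b)–(d) cover all roots. Each contradicts Definition 1. In case (d), the contradiction is with $T(r)\to0$ as $r\to0$. ∎

One might hope to avoid the obstruction by reshaping $F$, or by adding a large input penalty $\frac12R\hat x^2$ as in [5]. After centering at the new minimizer, such a penalty gives $P=Rx+Z(\partial)w$. The next result rules out both remedies when $Z_l<0$.

**Theorem 2.** Let Assumption 1 hold and let $Z_l<0$. Consider (3) with $P=Rx+Z(\partial)w$, where $R\ge0$, and with any continuous $F$ such that $pF(p)\ge0$.

(a) If $F(p)/p\to\infty$ as $p\to0$, then the optimum is unstable.

(b) If $F(p)/p\to\infty$ as $|p|\to\infty$, then some solutions escape to infinity in finite time.

*Proof.* Note that $l\ge1$. We treat both cases together. In (a), put $\hat r_j=r_j$ and $\mathcal X=(0,x_1)$ with $x_1$ small. In (b), put $\hat r_j=\bar r_j$ and $\mathcal X=(x_1,\infty)$ with $x_1$ large. In either case, the choice of $x_1$ makes $x^{\hat r_{j+1}}/x^{\hat r_j}$ as large as we wish on $\mathcal X$.

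By (5) there are $\delta,c_1,c_2>0$ such that, for $x\in\mathcal X$,

$$|w^{(j)}|\le\delta x^{\hat r_j}\ \ (j<m)\quad\Longrightarrow\quad c_1x^{\hat r_m}\le w^{(m)}\le c_2x^{\hat r_m}.\tag{6}$$

We choose a large $K\ge1$, then a large $\Lambda\ge1$, and finally $x_1$. Start from $x(0)=x_0\in\mathcal X$ and $w^{(j)}(0)=\Lambda^jx_0/K$. The premise of (6) then holds strictly. Consider any solution on the maximal interval where this premise holds and $x\in\mathcal X$. All $w^{(j)}$ with $j\le m$ are positive there.

First, $w^{(j+1)}\ge\Lambda w^{(j)}$ for all $j<m$. For $j=m-1$ this follows from (6). For smaller $j$ it follows by integration, since equality holds at $t=0$. For large $\Lambda$ we conclude that $Z(\partial)\dot w<0$, and that

$$x=Kw\quad\Longrightarrow\quad P\le-\tfrac12|Z_l|w^{(l)}\le-\tfrac12|Z_l|\dot w.\tag{7}$$

Second, $P(0)<0$ by (7). At a zero of $P$ we would have $\dot x=0$ and $\dot P=Z(\partial)\dot w<0$. Hence $P$ stays negative, and $x$ is nondecreasing.

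Third, $x\ge Kw$. Indeed, suppose that $x=Kw$ at some time. In case (a), $|P|$ is small by the premise of (6). In case (b), $|P|\ge|Z_l|x/(2K)$ is large. In both cases $F(P)/P>2K/|Z_l|$, so (7) gives $\dot x>K\dot w$.

Now extend $w$ to $t<0$ by $x_0e^{\Lambda t}/K$, whose $m$-th derivative is at most $c_2x_0^{\hat r_m}$. The Landau–Kolmogorov inequality on $(-\infty,t]$ gives, for large $K$,
$$w^{(j)}(t)\le C_m\Big(\frac{x(t)}K\Big)^{1-j/m}\big(c_2x(t)^{\hat r_m}\big)^{j/m}\le\frac\delta2\,x(t)^{\hat r_j}.$$
Thus the premise of (6) persists as long as the solution exists and $x\in\mathcal X$.

Finally, Taylor's formula gives $x(t+\tau)\ge w(t+\tau)\ge c_1x(t)^{\hat r_m}\tau^m/m!$. So $x$ doubles within a time $Cx^{d}$ in case (a), and within a time $Cx^{-\bar d}$ in case (b). In (a), the solution reaches $x_1$ however small $x_0$ is. In (b), the doubling times are summable. ∎

**Remark 3.** Suppose that $F$ is nondecreasing and $\dot x=-F(x)$ is FxT stable. Then $1/|F|$ is integrable on $\mathbb R$. Since $p/F(p)\le2\int_{p/2}^p dv/F(v)$, both slope conditions of Theorem 2 hold.

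### C. A Double-Integrator Example

Let $m=2$, and take
$$k(y)=-\lceil y_0\rfloor^{1/3}-\lceil y_0\rfloor^{3}-\lceil y_1\rfloor^{1/2}-\lceil y_1\rfloor^{3/2},\qquad\phi(z)=\tfrac12|z|^2+cz_0z_1,\quad|c|<1.$$
Assumption 1 holds with $d=1/3$ and $\bar d=1$, by the invariance principle applied to the mechanical energy. Assumption 2 holds at $y^\circ=(-1,1)$, where $\nabla k_0=(-\frac13,-\frac12)$. Since $Z(\lambda)=1+c\lambda$, we obtain three cases.

| Cross term | Behavior of (1) |
|---|---|
| $c=0$ | FxT stable for $\xi_1\le\frac13$, $\xi_2\ge-1$ and small $\varepsilon$ |
| $c>0$ | Some solutions decay like $e^{-t/c}$, for every tuning |
| $c<0$ | Unstable and with finite escape times, for every tuning |

All three cases have the same reduced and boundary-layer systems. Remark 4 in the Appendix shows that the exponentially decaying solutions for $c>0$ fill an open set.

## IV. Fixed-Time Feedback Optimization with Periodic Gains

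We return to a general plant $\dot z=g(\hat x,z)$ with $\hat x\in\mathbb R^n$ and error $y=z-h(\hat x)$.

**Assumption 3.** The map $g$ is continuous, and $h$ is $\mathcal C^1$ with $|\mathbf J_h|\le h^*$. There are a continuous positive definite function $W$, of class $\mathcal C^1$ off the origin, and a function $\Pi(s)=C_\Pi(s^\alpha+s^{1/\alpha})$ with $C_\Pi\ge1$ and $\alpha\in(0,\frac12]$, such that for all $\hat x,z,v$,
$$|y|\le\Pi(W(y)),\qquad|g(\hat x,z)|\le\Pi(|y|),$$
$$W(y)>\Pi(|v|)\ \Longrightarrow\ \nabla W(y)^\top\big(g(\hat x,z)-\mathbf J_h(\hat x)v\big)\le-\kappa_1W^{b_1}-\kappa_2W^{b_2}.$$
Here $\kappa_1,\kappa_2>0$ and $0<b_1<1<b_2$.

Assumption 1 implies Assumption 3, by (4) and the homogeneous bounds on $k$. The same argument covers every multi-input controllable linear plant, if its Brunovsky chains are stabilized with common $d$ and $\bar d$. Assumption 4 of [3] implies all of Assumption 3 except the growth bound on $g$.

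**Assumption 4.** For each $t$, the steady-state cost $\Phi_t$ is $\kappa$-strongly convex with an $L$-Lipschitz gradient. Its minimizer $x^\star(t)$ is Lipschitz in $t$. The measured gradient $P(t,\hat x,z)$ is continuous, and $|P-\nabla\Phi_t(\hat x)|\le\ell|y|$.

This covers the costs of [3] and of Section III. We put $x=\hat x-x^\star$ and $u=\dot x^\star$.

### A. Pulsed Gradient Feedback

In Section III, the motion of $\hat x$ creates a velocity that corrupts the gradient. We therefore move $\hat x$ in pulses that end before the plant responds, and we let the plant settle between pulses. Each magnitude of $|P|$ has its own pulse train.

Let $\gamma\le\frac18$, $\mu\le\frac12$ and $\varepsilon\le1$ be positive. For each *level* $j\in\mathbb Z$ define
$$s_j=\mu^{3j},\qquad\eta_j=\mu^4s_j,\qquad\tau_j=\frac{2^{-|j|}}\varepsilon,\qquad\delta_j=\frac{\eta_j}{\Pi(\mu^{-4}s_j)},\qquad\nu_j=\frac{\mu^{-2}s_j}{\delta_j}.$$
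With $S=\mu^{-4}s_j$ we have $\delta_j\le\mu^8\min\{S^{1/2},S^{-1}\}$. Hence

$$\delta_j\le\tau_j/64,\qquad\nu_j=\mu^{-6}\Pi(\mu^{-4}s_j)\le\delta_j^{-2}.\tag{8}$$

Let $\chi_j$ be $\tau_j$-periodic, equal to a triangular pulse of area $\gamma$ on $[0,\delta_j]$ and to zero on $[\delta_j,\tau_j]$. Let $\theta:[0,\infty)\to[0,1]$ be continuous, equal to one on $[\mu^2,\mu^{-2}]$ and to zero outside $(\mu^2/2,2\mu^{-2})$. The controller is

$$\dot{\hat x}=-\sum_{j\in\mathbb Z}\chi_j(t)\,\theta(|P|/s_j)\,P.\tag{9}$$

Call a level *active* when its term is nonzero. At most two levels are active at once. If $\dot{\hat x}\ne0$, then $|\dot{\hat x}|\le\nu_i$ for some active level $i$. Since $\nu_i$ decreases to zero as $i\to\infty$, the right side of (9) is continuous in $(t,P)$, including at $P=0$. It has period $1/\varepsilon$.

**Theorem 3.** Let Assumptions 3 and 4 hold. There exist $\gamma$, $\mu$ and $\varepsilon^*>0$, depending only on the constants in these assumptions, with the following property. For every $\varepsilon\in(0,\varepsilon^*)$, the plant under (9) is FxT ISS with state $(x,y)$ and input $u$.

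### B. Analysis

Let $B(\omega,t)$ be the flow of $\dot\omega=-\kappa_1\omega^{b_1}-\kappa_2\omega^{b_2}$ on $[0,\infty)$. It vanishes for $t\ge\omega^{1-b_1}/(\kappa_1(1-b_1))$, and it is at most $(\kappa_2(b_2-1)t)^{-1/(b_2-1)}$. Comparison, starting from the last time at which $W\le\Pi(|\dot{\hat x}|)$ or from $t_0$ if there is none, gives

$$W(t)\le\max\Big\{B(W(t_0),t-t_0),\ \sup_{t_0\le t'\le t}B\big(\Pi(|\dot{\hat x}(t')|),t-t'\big)\Big\}.\tag{10}$$

Put $W_j=\Pi^{-1}(\eta_j)$. Then $W\le W_j$ implies $|y|\le\eta_j$, and $W_j\le\Pi(\nu_j)$.

**Lemma 3.** Choose $\mu$ small and then $\varepsilon$ small. If $i\ge j-1$, $\chi_i(t')>0$ and $t'\le t\in\tau_j\mathbb Z$, then $B(\Pi(\nu_i),t-t')\le W_j$.

*Proof.* The grids $\tau_j\mathbb Z$ are nested, so $t-t'\ge\min\{\tau_i,\tau_j\}-\delta_i$.

Suppose first that $i\ge0$ and $\tau_i\le2\tau_j$. Then $t-t'\ge\tau_i/4$. The flow from $\Pi(\nu_i)$ vanishes after a time at most $C_\mu\mu^{3\alpha^2(1-b_1)i}$. This is at most $C_\mu2^{-i}$ for small $\mu$, and then at most $\tau_i/4$ for small $\varepsilon$. Hence $B=0$.

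In all other cases, $j\le0$ and $\tau_i\ge\tau_j/2$. If $\delta_i\le\tau_j/4$, then $t-t'\ge\tau_j/4$. Otherwise $\nu_i\le16\tau_j^{-2}$ by (8). Either way,
$$\Pi(B)\le C(\tau_j^{-c}+\tau_j^{-1/c})\le2C\varepsilon^c2^{|j|/c},$$
where $C$ and $c\in(0,1)$ depend only on the constants of Assumption 3. This is at most $\eta_j=\mu^{4-3|j|}$ once $\mu^3\le2^{-1/c}$ and $2C\varepsilon^c\le\mu^4$. ∎

Let $N=\lceil\mu^{-1/2}\rceil$, and for $q\in\mathbb Z$ let $\Omega_q=\{|x|\le s_q,\ W(y)\le W_q\}$.

**Lemma 4.** Choose $\gamma$, $\mu$ and $\varepsilon$ small, in this order. Suppose that $|u|_\infty\le\eta_q/\tau_q$ and that a solution lies in $\Omega_q$ at time $t_0$. Then it lies in $\Omega_{q+1}$ at some time $t_1\in[t_0+\tau_q,t_0+4N\tau_q]$. On $[t_0,t_1]$ it satisfies $|x|\le2s_q$ and $W\le\Pi(\nu_q)$.

*Proof.* All $O(\cdot)$ constants depend only on $\kappa,L,\ell,h^*$. Let $\bar\tau=\max\{\tau_q,\tau_{q+1}\}$, and let $t_1$ be the $(N+1)$-st point of $\bar\tau\mathbb Z$ after $t_0$. Let $J$ be the maximal initial subinterval of $[t_0,t_1]$ on which $|x|\le2s_q$ and no level $j<q$ is active.

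On $J$, (10) gives $W\le\Pi(\nu_q)$, so the solution is bounded and $J$ is closed. Any two values of $\hat x$ on $J$ differ by at most $4s_q+4N\eta_q\le5s_q$.

*Step 1: the plant barely moves during a pulse.* Take a closed pulse interval of level $j\le q+1$ that meets $J$, and let $t_2$ be its first point in $J$. Then $t_2=t_0$ or $t_2\in\tau_j\mathbb Z$. By (10) and Lemma 3, $|y(t_2)|\le\max\{\eta_q,\eta_j\}$.

While $|y|\le\mu^{-4}s_j$, the state $z$ moves by at most $\delta_j\Pi(\mu^{-4}s_j)=\eta_j$ during the pulse. Therefore

$$|y(t)|\le2\max\{\eta_q,\eta_j\}+h^*|\hat x(t)-\hat x(t_2)|.\tag{11}$$

The right side is $O(\mu^{-3}s_j)$, so (11) holds on the whole part of the pulse that lies in $J$.

For $j<q$, (11) gives $|P|=O(\mu^3s_j)<\mu^2s_j/2$ during level-$j$ pulses. Near the endpoint of $J$, the signal $P$ is bounded, so only finitely many levels $j<q$ could be active. By continuity, none of them becomes active just after $J$.

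*Step 2: finer levels are negligible.* On $J$ write $\dot x=-aP+v$, where $a\ge0$ is the total gain of levels $q$ and $q+1$. The term $v$ collects $-u$ and the levels $j\ge q+2$.

At most $4N2^{j-q}+2$ pulses of such a level meet $J$, and each moves $\hat x$ by at most $2\gamma\mu^{-2}s_j$. Summing over $j$ gives

$$\int_J(|v|+|u|)\,dt=O(N\eta_q)=O(\mu^{1/2}s_{q+1}).\tag{12}$$

*Step 3: each burst is a gradient step.* The support of $\chi_q+\chi_{q+1}$ meets $J$ in $O(N)$ disjoint intervals, which we call bursts. Each burst lies within a single pulse and has $\int a\le2\gamma$. For a burst starting at $t_2$, put
$$X=|x(t_2)|,\qquad\Delta=\max|x(t)-x(t_2)|,\qquad e=\eta_q+\int(|v|+|u|)\,dt,$$
where the maximum and the integral are taken over the burst.

By (11), $|y|=O(\Delta+e)$, and so $|P|=O(X+\Delta+e)$. Also $\Delta\le2\gamma\max|P|+e$. For small $\gamma$, it follows that $\Delta+|y|=O(\gamma X+e)$. We fix $\gamma\le1/(2\kappa)$ so small that

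$$\tfrac\kappa2X-O(e)\le\kappa|x|-\ell|y|\le|P|\le2LX+O(e).\tag{13}$$

Strong convexity gives $\frac d{dt}|x|\le-a(\kappa|x|-\ell|y|)+|v|$ almost everywhere. On the burst, therefore,

$$|x(t)|\le\Big(1-\frac\kappa2\int_{t_2}^ta\Big)X+O(e).\tag{14}$$

Between bursts, $\frac d{dt}|x|\le|v|$. By (12), all the additive errors sum to $O(\mu^{1/2}s_{q+1})$. Hence $|x|<2s_q$ on $J$, and together with Step 1 this shows that $J=[t_0,t_1]$.

*Step 4: contraction.* There are $N$ bursts starting at points of $\bar\tau\mathbb Z\cap(t_0,t_1)$. Each contains a full pulse of both levels $q$ and $q+1$.

If $X\ge s_{q+1}/2$ in such a burst, then (13) gives $\kappa X/4\le|P|\le3LX$. For small $\mu$, this range lies in $[\mu^2s_q,\mu^{-2}s_q]$ or in $[\mu^5s_q,\mu s_q]$. The factor $\theta$ of one of the two levels thus equals one throughout the burst, so $\int a\ge\gamma$. By (14),
$$|x(t_1)|\le\max\big\{s_{q+1}/2,\ (1-\kappa\gamma/2)^Ns_q\big\}+O(\mu^{1/2}s_{q+1})\le s_{q+1}$$
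for small $\mu$.

Finally, apply (10) and Lemma 3 with $j=q+1$ and $t=t_1$. The first term in (10) is at most $B(\Pi(\nu_q),t_1-t')$ for any $t'\in J$ with $\chi_q(t')>0$, so Lemma 3 bounds it as well. Hence $W(t_1)\le W_{q+1}$. ∎

*Proof of Theorem 3.* The sets $\Omega_q$ are nested neighborhoods of the origin. They shrink to it as $q\to\infty$ and contain any given ball as $q\to-\infty$. The numbers $\eta_q/\tau_q$ and $R_q=2s_q+\Pi(\Pi(\nu_q))$ decrease from $\infty$ to $0$ as $q$ increases.

Let $q(r)$ be the largest $q$ for which $\Omega_q$ contains the closed ball of radius $r$. Let $q_u$ be the largest $q$ with $|u|_\infty\le\eta_q/\tau_q$. When $u=0$, set $q_u=\infty$ and $R_\infty=0$.

Repeated use of Lemma 4 with a fixed $q\le q_u$ shows that a solution in $\Omega_q$ exists and satisfies $|(x,y)|\le R_q$ from then on. Its successive use with increasing $q$ shows that a solution starting in the ball of radius $r$ satisfies $|(x,y)|\le R_{q_u}$ after the time
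$$4N\sum_{j\ge q(r)}\tau_j\le12N/\varepsilon.$$
Before that time, $|(x,y)|\le\max\{R_{q(r)},R_{q_u}\}$.

Both this time and $R_{q(r)}$ are nondecreasing in $r$ and tend to zero with $r$. Majorize them by a bounded $T_0\in\mathcal K$ and by $\alpha_0\in\mathcal K$, respectively. Similarly, majorize $R_{q_u}$ by $\Gamma(|u|_\infty)$ with $\Gamma\in\mathcal K$. Definition 1 then holds with
$$\beta(r,t)=\alpha_0(r)\max\{0,\,2-t/T_0(r)\},\qquad\beta(0,t)=0,\qquad T=2T_0.\qquad∎$$

## V. Conclusion

For the single-input plants and quadratic state costs of Section III, fixed-time gradient feedback can be tuned to work exactly when there are no invariant zeros. These zeros are invisible to both the reduced and the boundary-layer system. A periodic gain removes the obstruction for the nonlinear multi-input class of Section IV, although the constants in our proof are conservative.

Two questions remain open. The first is the multi-input counterpart of Theorem 1. The second concerns plants whose zeros are all nonreal. For them, Theorem 1(d) excludes Definition 1, but it does not exclude a bounded settling time that fails to vanish with the initial error.

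## Appendix: Proof of Lemma 2

We construct an approximate solution of arbitrarily high order, diagonalize the linearization along it, and remove the residual by the Lyapunov–Perron method [21]. Symbols introduced here are local to this appendix.

Put $\sigma=se^{\lambda t}\le s$. We write $v=\mathcal O(b)$ if $v$ and each of its time derivatives are bounded on $I$ by a constant times $b$, uniformly for small $s$. Limits are taken as $s\to0$, uniformly on $I$. Let
$$\varrho=(s\dot\psi)^{1/r_1}\asymp\sigma^{1/r_1},\qquad\text{so that}\quad\dot\varrho/\varrho=\mathcal O(1).$$

Choose $\gamma>0$ with $1+\gamma\le\min\{1/r_1,1/(1-\xi_1)\}$, and such that no number $(1+i\gamma)\lambda$ with integer $i\ge1$ is the real part of a root of $Z$. The second condition excludes only countably many values.

If $\Delta=\mathcal O(\sigma^{1+i\gamma})$ is real and $i\ge1$, then $Z(\partial)v=\Delta$ has a real solution $v=\mathcal O(\sigma^{1+i\gamma})$. To see this, divide by the weight, apply Lemma 1 to each first-order factor of $Z(\partial)$, and take the real part. The derivative bounds follow from the first-order equations.

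### A. An Approximate Solution

Let $w=s\psi+\mathcal O(\sigma^{1+\gamma})$, and put $Y_j=w^{(j)}/\varrho^{r_j}$ for $1\le j\le m$. Then $Y_1=1+\mathcal O(\sigma^\gamma)$, and $Y_j=\mathcal O(\varrho^{(j-1)d})$ for $j\ge2$. With $Y_0=(w-x)/\varrho$, the plant equation in (3) becomes
$$k_\varrho(Y_0,\dots,Y_{m-1})=Y_m.$$

By Assumption 2 and the implicit function theorem, this equation has a solution $Y_0=\mathcal E(\log\varrho,Y_1,\dots,Y_m)$, which tends to $e^\circ$. All derivatives of $\mathcal E$ are bounded. For derivatives in $\log\varrho$, this follows from the identity $\varrho\,\partial k_\varrho/\partial\varrho=\sum_jr_jy_j\partial_jk_\varrho-r_mk_\varrho$.

Define
$$X(w)=w-\varrho\,\mathcal E,\qquad\mathcal N(w)=F^{-1}\big(-\partial X(w)\big).$$
The pair $(w,X(w))$ satisfies the plant equation. It solves (3) if $Z(\partial)w=\mathcal N(w)$.

We have $\partial X(w)=s\dot\psi\,(1+\mathcal O(\sigma^\gamma))\asymp\sigma$. The explicit form of $F$ gives $|v^j(F^{-1})^{(j)}(v)|\le C_j|v|^{1/(1-\xi_1)}$ for small $v\ne0$. Therefore $\mathcal N(w)=\mathcal O(\sigma^{1+\gamma})$.

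Suppose that two such functions $w,w'$ differ by $\mathcal O(\sigma^p)$. Their $Y_j$ differ by $\mathcal O(\sigma^{p-1})$, because $\varrho^{r_j}\ge\varrho^{r_1}\asymp\sigma$. Hence $X(w)-X(w')=\mathcal O(\sigma^p)$, and

$$\mathcal N(w)-\mathcal N(w')=\mathcal O(\sigma^{p+\gamma}).\tag{15}$$

Starting from $w_0=s\psi$, define
$$\Delta_i=Z(\partial)w_i-\mathcal N(w_i),\qquad Z(\partial)(w_{i+1}-w_i)=-\Delta_i.$$
Then $\Delta_{i+1}=\mathcal N(w_i)-\mathcal N(w_{i+1})$, and (15) gives $\Delta_i=\mathcal O(\sigma^{1+(i+1)\gamma})$ by induction.

For any $M$, finitely many steps thus produce $w_{\rm a}=s\psi+\mathcal O(\sigma^{1+\gamma})$, $x_{\rm a}=X(w_{\rm a})=s\psi+\mathcal O(\sigma^{1+\gamma})$ and $P_{\rm a}=\mathcal N(w_{\rm a})$. They satisfy the plant equation and

$$\dot x_{\rm a}=-F(P_{\rm a}),\qquad Z(\partial)w_{\rm a}=P_{\rm a}+O(\sigma^{2M}),\qquad|P_{\rm a}|\asymp\sigma^{1/(1-\xi_1)}.\tag{16}$$

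Only a fixed number of derivatives of $w_{\rm a}$ is needed below. Their dependence on $M$ carries a factor $\sigma^\gamma\le s^\gamma$. The constants in Part B can therefore be taken independent of $M$, once $s$ is small in terms of $M$.

### B. The Linearization

The linearized equations for $\tilde w=w-w_{\rm a}$ and $\tilde x=x-x_{\rm a}$ are

$$\tilde w^{(m)}=b_0(\tilde w-\tilde x)+\sum_{j=1}^{m-1}b_j\tilde w^{(j)},\qquad\dot{\tilde x}=-aZ(\partial)\tilde w.\tag{17}$$

Here $a=F'(P_{\rm a})\to\infty$ and $\dot a/a=\mathcal O(1)$. With $\omega=\varrho^{-d}\to\infty$, we have $b_j=\omega^{m-j}\partial_jk_\varrho(Y_0,\dots,Y_{m-1})=\mathcal O(\omega^{m-j})$. Assumption 2 gives $|b_0|\asymp\omega^m$ and $|b_{m-1}|\asymp\omega$.

Put $D=m-l+1\in[2,m]$, $\eta=(\tilde w,\dots,\tilde w^{(l-1)})$ and $p=Z(\partial)\tilde w/Z_l$. The variables $(\eta,p,\dots,p^{(D-2)})$ arise from $(\tilde w,\dots,\tilde w^{(m-1)})$ by a constant unitriangular transformation. Moreover, $\dot\eta$ is a constant linear function of $(\eta,p)$. In these variables,
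$$\sum_{j\ge1}b_j\tilde w^{(j)}=\sum_{i=0}^{D-2}c_ip^{(i)}+b_0\beta^\top\eta,$$
where $c_i=\mathcal O(\omega^{D-1-i})$, $c_{D-2}=b_{m-1}$ and $\beta=\mathcal O(1/\omega)$.

Replace $\tilde x$ by $e=\tilde w-\tilde x+\beta^\top\eta$. Then (17) becomes
$$p^{(D-1)}=b_0e+\sum_ic_ip^{(i)}+\mathcal L,\qquad\dot e=\hat ap+\hat\beta^\top\eta.$$
Here $\mathcal L$ is a constant linear form in $(\eta,p,\dots,p^{(D-2)})$, $\hat a=aZ_l+\mathcal O(1)$ and $\hat\beta=\mathcal O(1)$.

Let $\Lambda=|b_0\hat a|^{1/D}$. Then $\dot\Lambda/\Lambda=O(1)$, and $\Lambda/\omega\to\infty$ because $D\le m$. Set
$$v_i=\frac{p^{(i)}}{\Lambda^i},\quad\epsilon_i=\frac{c_i}{\Lambda^{D-1-i}}\quad(i\le D-2),\qquad v_{D-1}=\frac{b_0e}{\Lambda^{D-1}}.$$
Up to linear terms in $(\eta,v)$ with bounded coefficients, the system is
$$\dot\eta=0,\qquad\dot v_i=\Lambda v_{i+1}\quad(i<D-2),$$
$$\dot v_{D-2}=\Lambda\Big(v_{D-1}+\sum_i\epsilon_iv_i\Big),\qquad\dot v_{D-1}=\pm\Lambda\big(v_0+\hat\beta^\top\eta/\hat a\big),$$
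where $\pm$ is the constant sign of $b_0\hat a$.

Write the matrix of this system as $\Lambda A(t)$. Then $\dot A=O(1)$, the first $l$ rows of $A$ vanish, and $A\to\operatorname{diag}(0,A_0)$, where $A_0$ is a signed cyclic permutation matrix. Hence $A$ has an $l$-dimensional kernel and $D$ simple nonzero eigenvalues. These are the roots of
$$\zeta^D-\sum_{i=0}^{D-2}\epsilon_i\zeta^{i+1}=\pm1.$$

Each root has the form $\zeta_0+\epsilon_{D-2}/D+O(\omega^2/\Lambda^2)$ with $\zeta_0^D=\pm1$. The nonzero eigenvalues of $\Lambda A$ are therefore

$$\mu=\Lambda\zeta_0+\frac{b_{m-1}}D+o(\omega).\tag{18}$$

If $\operatorname{Re}\zeta_0\ne0$, the first term dominates the real part. Otherwise the second term does. In both cases $|\operatorname{Re}\mu|\ge c\,\omega\to\infty$.

A basis of the kernel and the other eigenvectors can be chosen as smooth functions of the entries of $A$, with nonreal vectors in conjugate pairs. This gives a diagonalizing matrix $S(t)$ for which $S$, $S^{-1}$ and $\dot S$ are bounded.

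### C. The Exact Solution

In the variable $\chi=S^{-1}(\eta,v)$, system (3) becomes
$$\dot\chi=\operatorname{diag}(\mu_i)\chi+E(t)\chi+G(t,\chi),\qquad|E|\le C_0.$$
Each $\mu_i$ is zero or is given by (18), and $C_0$ is independent of $M$. The term $G$ contains the Taylor remainders of $k$ and $F$ and the residual in (16).

The coordinate changes and their inverses are bounded by a fixed negative power of $\sigma$. So are the first two derivatives of $k$ and $F$, on neighborhoods of the approximate solution whose radii are a fixed positive power of $\sigma$. Hence there is $K$, independent of $M$, such that for $M>K$, small $s$ and $|\chi|\le\sigma^M$,
$$|G(t,0)|\le\sigma^{2M-K},\qquad|\partial G/\partial\chi|\le\sigma^{M-K}.$$

Substitute $\chi=\sigma^M\hat\chi$. The diagonal entries become $\mu_i-M\lambda$, whose real parts have modulus at least $M|\lambda|$ for small $s$. Choose $M\ge K+1+\gamma$ with $M|\lambda|\ge2(C_0+2)$, and then take $s$ small.

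Applied to each component, Lemma 1 turns the equation into a fixed-point problem for bounded continuous functions $\hat\chi$, normed by the largest supremum of a component. The resulting map sends the unit ball into the ball of radius $\frac12$ and has Lipschitz constant at most $\frac12$. It also preserves the conjugation symmetry that corresponds to real solutions. Its fixed point is a real solution of (3) within distance $\sigma^{M-K}\le\sigma^{1+\gamma}$ of the approximate one. ∎

**Remark 4.** In the example of Section III-C with $c>0$, we have $D=2$, $b_0\hat a<0$ and $b_1<0$. By (18), both nonzero eigenvalues have negative real part. The corresponding components of $\hat\chi(0)$ can then be prescribed freely in a small disc, and the fixed point depends continuously on them.

The map from these two real parameters and a time $t>0$ to the state in $\mathbb R^3$ is injective. Indeed, (3) is smooth along these solutions, and their common asymptotics determine $t$. By invariance of domain, the solutions that decay like $e^{-t/c}$ fill an open set that accumulates at the optimum.
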